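\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\mV}{\mathrm{V}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of Convergence for Privacy--Preserving Iterative Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the protocol of Liu, Liu, Zhang, Qin and Lei for adding up secrets held on a directed ring. Their main theorem bounds the limiting expected error by a positive constant, for two families of decaying noise. We prove it in a few lines from conservation of the sum and the triangle inequality. The argument shows that the limit is zero whenever the noise variances tend to zero. Short proofs are also given for the accompanying results on accuracy, privacy and their tradeoff, with exact values for the variance and the privacy budget.
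\end{abstract}

\section{Introduction}

Many distributed computations require the total of numbers that their owners are unwilling to publish. A common remedy is to mask every message with random noise. One must then determine how much of that noise survives in the answer.

This question has been studied extensively for average consensus. Huang, Mitra and Dullerud \cite{huang} obtained differential privacy with decaying Laplace noise. Mo and Murray \cite{mo} reached the exact average by using noise that cancels over time. Nozari, Tallapragada and Cort\'es \cite{nozari} showed that exact average consensus rules out differential privacy of the infinite message sequence. For summation on a ring, Liu, Liu, Zhang, Qin and Lei \cite{liu} proposed a protocol in which each node adds up its own most recent states. Their main result, the utility theorem \cite[Theorem 1]{liu}, bounds the limiting error of this estimate. Its proof, the only earlier one we know of, expands the state back to time zero, diagonalizes a circulant matrix, evaluates sums of roots of unity according to the parity of the ring size, and bounds a series over the whole noise history.

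In this paper, we compare the estimate with the network state at the start of the summation window, rather than at time zero. That state already has the correct total, so earlier noise never enters the calculation, and none of the four steps above is needed. Our contributions are the following.
\begin{enumerate}[(i)]
\item The utility theorem is proved in one paragraph (Appendix A), with both of its bounds improved to zero and with an explicit rate.
\item Keeping the signs in that argument gives the exact error and variance, which strengthens \cite[Theorem 2]{liu}.
\item The privacy and tradeoff results \cite[Theorems 3 and 4]{liu} receive direct proofs, and the conventions under which they hold are made precise.
\end{enumerate}
Sections \ref{sec:problem} and \ref{sec:protocol} recall the setting and the protocol. Section \ref{sec:main} states the results, Section \ref{sec:examples} illustrates them, and Section \ref{sec:conclusions} concludes. The proofs are in the appendices and invoke no result of \cite{liu}.

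\noindent{\bf Notations.} Expectation, variance and probability are written $\E$, $\var$ and $\Pr$. For node parameters $c_1,\dots,c_n$, we put $c_M=\max_i c_i$ and $c_m=\min_i c_i$, and likewise for $d_i$ and $\phi_i$. The Laplace distribution of scale $b>0$ has density $e^{-|x|/b}/(2b)$ and variance $2b^2$. Empty sums are zero.

\section{Problem Definition}\label{sec:problem}

\subsection{Network}

The node set is $\mV=\{1,\dots,n\}$, where $n>2$, and node indices are read modulo $n$ throughout. The nodes form a directed ring: the only outgoing link of node $i$ leads to node $i+1$.

\subsection{Privacy--Preserving Summation}

Node $i$ owns a fixed real secret $s_i$. Write
$$\sbb=(s_1,\dots,s_n),\qquad s=\sum_{j\in\mV}s_j.$$
Every node is to estimate $s$ using only the links of the ring, and no secret is to be transmitted in the clear.

\section{The Iterative Method}\label{sec:protocol}

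Let $\beta_i(k)$, for $i\in\mV$ and $k=0,1,2,\dots$, be independent random variables with mean zero and standard deviations $v_i(k)$. The Synchronous Iterative Privacy--Preserving Summation Protocol (SI-PPSP) of \cite{liu} runs as follows.

\medskip
\noindent{\bf SI-PPSP.} Start from $x_i(0)=s_i$. In round $k=0,1,2,\dots$, every node $i$
\begin{enumerate}[1:]
\item keeps $\beta_i(k)$ and passes the remainder $w_i(k)=x_i(k)-\beta_i(k)$ to node $i+1$;
\item takes $x_i(k+1)=\beta_i(k)+w_{i-1}(k)$ as its new state.
\end{enumerate}
\medskip

Eliminating the message gives
\begin{equation}\label{eq:step}
x_i(k+1)-x_{i-1}(k)=\beta_i(k)-\beta_{i-1}(k).
\end{equation}
Node $i$ estimates $s$ by
$$y_i(k)=\sum_{r=0}^{n-1}x_i(k+r).$$

\begin{remark}
The estimator, the recursion \eqref{eq:step} and the observation that the total of the states is conserved are from \cite{liu}. The rule of keeping a random number and forwarding the remainder appears earlier in \cite{gossip}. Sundaram and Hadjicostis showed how a node can compute a global value from finitely many consecutive local observations, both without noise \cite{sundaram1} and with it \cite{sundaram2}. What the present paper adds is the use of conservation to confine the error analysis of SI-PPSP to a single window.
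\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Utility Analysis}

The following theorem contains \cite[Theorem 1]{liu}, whose two bounds are the right--hand sides of \eqref{eq:u1} and \eqref{eq:u2}.

\begin{theorem}\label{thm:utility}
Let $\bar v(k)=\max\{v_j(l):j\in\mV,\ k\le l\le k+n-2\}$. Along SI-PPSP, for every $k\ge0$,
\begin{equation}\label{eq:main}
\E\sum_{i\in\mV}|y_i(k)-s|\le n^2(n-1)\,\bar v(k).
\end{equation}
Hence the left--hand side tends to zero whenever $v_i(k)\to0$ for all $i\in\mV$. In particular:
\begin{enumerate}[(i)]
\item For $v_i(k)=c_i/(k+d_i)$ with $c_i,d_i>0$,
\begin{equation}\label{eq:u1}
\lim_{k\to\infty}\E\sum_{i\in\mV}|y_i(k)-s|=0\le c_M\pi n\sqrt{\frac n6}.
\end{equation}
\item For $v_i(k)=c_i\phi_i^k$ with $c_i>0$ and $0<\phi_i<1$,
\begin{equation}\label{eq:u2}
\lim_{k\to\infty}\E\sum_{i\in\mV}|y_i(k)-s|=0\le\max_{i\in\mV}\frac{c_in\sqrt n}{\sqrt{1-\phi_i^2}}.
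\end{equation}
\end{enumerate}
\end{theorem}

Appendix A contains the proof, which does not use independence of the noise. By \eqref{eq:main}, the expected error is $O(1/k)$ in case (i) and $O(\phi_M^k)$ in case (ii).

\begin{remark}
The new proof also avoids three problems in the chain of estimates \cite[Eq.~(6)]{liu}. Step a) there drops, without justification, the cross terms between summands that contain the same noise vector. Step b) loses a factor of two, since $\E\sum_i(\beta_i(k)-\beta_{i-1}(k))^2=2\sum_iv_i^2(k)$. Step c) uses $\sum_{k\ge0}(k+d_i)^{-2}\le\pi^2/6$, which requires $d_i\ge1$. Theorem \ref{thm:utility} confirms the stated bounds over the whole parameter range.
\end{remark}

\subsection{Accuracy Analysis}

The error can also be written down exactly.

\begin{lemma}\label{lem:error}
For all $i\in\mV$, all $k\ge0$ and every realization of the noise,
\begin{equation}\label{eq:error}
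y_i(k)-s=\sum_{t=0}^{n-2}\big(\beta_i(k+t)-\beta_{i+t+1}(k+t)\big).
\end{equation}
\end{lemma}

Lemma \ref{lem:error} is proved in Appendix B. It determines the first two moments of the estimator.

\begin{theorem}\label{thm:accuracy}
Along SI-PPSP, $\E y_i(k)=s$ for all $i$ and $k$, and
\begin{equation}\label{eq:variance}
\sum_{i\in\mV}\var(y_i(k))=2\sum_{t=0}^{n-2}\sum_{j\in\mV}v_j^2(k+t).
\end{equation}
Thus all the estimates converge to $s$ in mean square if and only if $v_j(k)\to0$ for every $j\in\mV$.
\end{theorem}

The proof is in Appendix C. In the two cases of Theorem \ref{thm:utility}, \cite[Theorem 2]{liu} bounds the limit of \eqref{eq:variance} by $c_M^2\pi^2n^2/3$ and by $\max_i2n^2c_i^2/(1-\phi_i^2)$, respectively. Both bounds follow, because the limit is zero.

\subsection{Privacy Analysis}

Consider an eavesdropper who records every message of the first $K\ge1$ rounds, that is,
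$$\MM^K(\sbb)=\big(w_i(k)\big)_{i\in\mV,\ 0\le k<K}\in\R^{nK}.$$
We use differential privacy \cite{dwork} in the form adopted in \cite{liu}.

\begin{definition}
For $\delta>0$, two vectors $\sbb,\sbb'\in\R^n$ are $\delta$--adjacent if they differ in only one coordinate, and there by at most $\delta$.
\end{definition}

\begin{definition}
SI-PPSP is $(\epsilon,\delta,K)$--differentially private if, for all $\delta$--adjacent $\sbb,\sbb'$ and all Borel sets $\mR\subset\R^{nK}$,
$$\Pr(\MM^K(\sbb)\in\mR)\le e^\epsilon\Pr(\MM^K(\sbb')\in\mR).$$
\end{definition}

\begin{theorem}\label{thm:privacy}
Let each $\beta_i(k)$ be Laplace distributed with scale $b_i(k)>0$. Then SI-PPSP is $(\epsilon,\delta,K)$--differentially private if and only if
$$\epsilon\ge\epsilon^\ast:=\delta\max_{i\in\mV}\sum_{k=0}^{K-1}\frac1{b_i(k)}.$$
In particular:
\begin{enumerate}[(i)]
\item For $b_i(k)=c_i/(k+d_i)$ with $c_i,d_i>0$,
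$$\epsilon^\ast\le\frac{\delta K}{c_m}\Big(\frac{K-1}2+d_M\Big).$$
\item For $b_i(k)=c_i\phi_i^k$ with $c_i>0$ and $0<\phi_i<1$,
$$\epsilon^\ast\le\frac{\delta(1-\phi_m^K)}{c_m(\phi_m^{K-1}-\phi_m^K)}.$$
\end{enumerate}
\end{theorem}

The proof, in Appendix D, combines the density comparison for the Laplace mechanism \cite{dwork} with a device familiar from private consensus \cite{huang,nozari}: once the messages are fixed, the initial states determine the noise. If $b_i(k)\to0$, then $\epsilon^\ast\to\infty$ as $K\to\infty$, so exact convergence does not conflict with the obstruction in \cite{nozari}.

\begin{remark}
The bounds in (i) and (ii) are the budgets of \cite[Theorem 3]{liu}, whose proof treats $v_i(k)$ as the Laplace scale. If $v_i(k)$ is the standard deviation, as in the description of the protocol, then $b_i(k)=v_i(k)/\sqrt2$ and both budgets must be multiplied by $\sqrt2$. This factor cannot be omitted in general, because (i) and (ii) are equalities when all nodes use the same parameters.
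\end{remark}

\subsection{Utility, Accuracy and Privacy Tradeoff}

For weights $\gamma_u,\gamma_a,\gamma_p>0$, the objective in \cite[Theorem 4]{liu} combines that paper's three bounds for case (i):
\begin{align*}
J={}&\gamma_uc_M\pi n\sqrt{\frac n6}+\gamma_a\frac{c_M^2\pi^2n^2}3\\
&+\gamma_p\frac{\delta K}{c_m}\Big(\frac{K-1}2+d_M\Big).
\end{align*}

\begin{theorem}[\cite{liu}]\label{thm:tradeoff}
Let $K\ge2$. Over $c_i>0$ and $d_i\ge0$, the function $J$ has exactly one minimizer. It is given by $d_i=0$ and $c_i=\bar c$ for all $i$, where $\bar c$ is the unique positive root of
$$g(c)=4\gamma_a\pi^2n^2c^3+\sqrt6\gamma_u\pi n^{3/2}c^2-3\gamma_p\delta K(K-1).$$
\end{theorem}

Appendix E proves this by calculus in one variable, in place of convex duality. The hypothesis $K\ge2$, implicit in \cite{liu}, is needed: for $K=1$ the infimum of $J$ is zero and is not attained. The choice $d_i=0$ is a limiting one, as it leaves $v_i(0)$ undefined. Moreover, $J$ weighs upper bounds and not the true limiting errors, which vanish by Theorems \ref{thm:utility} and \ref{thm:accuracy}.

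\subsection{Node Join and Leave}

The proofs of \eqref{eq:main}, \eqref{eq:error} and \eqref{eq:variance} use the history before time $k$ only through the equality $\sum_jx_j(k)=s$. Suppose that arrivals and departures are handled so that the states continue to add up to the total of the current members' secrets, which is the purpose of the rules in \cite[Section IV-E]{liu}. Then the three formulas hold, with the current $n$ and $s$, on every window $k,\dots,k+n-1$ during which the ring does not change.

\section{Numerical Examples}\label{sec:examples}

The first example shows old noise remaining in the states while disappearing from the estimates.

\medskip
\noindent{\bf Example 1.} Take $n=3$ and $\sbb=(2,5,4)$, so that $s=11$. Table \ref{table:run} lists a run in which the noise stops after two rounds. The errors of $y_1(0)$, $y_1(1)$ and $y_1(2)$ are $12$, $1$ and $0$, in agreement with \eqref{eq:error}.

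\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
$k$ & $(x_1,x_2,x_3)$ & $(\beta_1,\beta_2,\beta_3)$ & $y_1(k)$\\
\hline\hline
$0$ & $(2,5,4)$ & $(7,-3,1)$ & $23$\\
$1$ & $(10,-8,9)$ & $(1,0,-1)$ & $12$\\
$2$ & $(11,9,-9)$ & $(0,0,0)$ & $11$\\
$3$ & $(-9,11,9)$ & $(0,0,0)$ & $11$\\
$4$ & $(9,-9,11)$ & $(0,0,0)$ & $11$\\
\hline
\end{tabular}
\caption{A run of SI-PPSP on three nodes}
\label{table:run}
\end{table}

\noindent{\bf Example 2.} The experiment in \cite{liu} uses $n=10$ and $v_i(k)=1000/(k+1)$. At $k=1990$, shortly before a node departs, \eqref{eq:variance} gives a total variance of about $45$. The limiting bound in \cite[Theorem 2]{liu} is about $3.3\times10^8$.

\section{Conclusions}\label{sec:conclusions}

SI-PPSP conserves the total of the states and, up to the current noise, moves each state one place along the ring. These two facts and the triangle inequality prove the utility theorem of \cite{liu}, with limiting error zero. The same comparison gives the exact variance, and a change of variables gives the exact privacy budget.

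\appendix

\section*{Appendix A. Proof of Theorem \ref{thm:utility}}

The right--hand side of \eqref{eq:step} sums to zero around the ring, so $\sum_jx_j(k)=s$ for every $k$. As $r$ runs from $0$ to $n-1$, the index $i-r$ visits each node once. Therefore
\begin{equation}\label{eq:window}
y_i(k)-s=\sum_{r=0}^{n-1}\big(x_i(k+r)-x_{i-r}(k)\big).
\end{equation}
The $r$--th summand is the sum of the $r$ increments along
$$x_{i-r}(k),\ x_{i-r+1}(k+1),\ \dots,\ x_i(k+r).$$
By \eqref{eq:step} and $\E|\beta_j(l)|\le v_j(l)$, each increment has expected absolute value at most $2\bar v(k)$. Hence
$$\E|y_i(k)-s|\le\sum_{r=0}^{n-1}2r\,\bar v(k)=n(n-1)\,\bar v(k).$$
Summing over $i$ gives \eqref{eq:main}. If every $v_j(k)$ tends to zero, as it does in (i) and (ii), then so does $\bar v(k)$.\hfill$\square$

\section*{Appendix B. Proof of Lemma \ref{lem:error}}

Writing out the increments by \eqref{eq:step}, the $r$--th summand of \eqref{eq:window} equals
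$$\sum_{t=0}^{r-1}\big(\beta_{i-r+t+1}(k+t)-\beta_{i-r+t}(k+t)\big).$$
Fix $t\in\{0,\dots,n-2\}$. The terms with time $k+t$ come from $r=t+1,\dots,n-1$, and their sum telescopes to $\beta_i(k+t)-\beta_{i-n+1+t}(k+t)$. Since $i-n+1+t\equiv i+t+1$ modulo $n$, summing over $t$ gives \eqref{eq:error}.\hfill$\square$

\section*{Appendix C. Proof of Theorem \ref{thm:accuracy}}

For $0\le t\le n-2$, the nodes $i$ and $i+t+1$ are different. The $2(n-1)$ noise variables in \eqref{eq:error} thus have distinct node--time indices and are independent. They have mean zero, so $\E y_i(k)=s$ and
$$\var(y_i(k))=\sum_{t=0}^{n-2}\big(v_i^2(k+t)+v_{i+t+1}^2(k+t)\big).$$
Summing over $i$ gives \eqref{eq:variance}. The left--hand side of \eqref{eq:variance} is the total mean square error, and the right--hand side tends to zero exactly when every $v_j(k)$ does.\hfill$\square$

\section*{Appendix D. Proof of Theorem \ref{thm:privacy}}

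The protocol gives $x_i(k+1)=x_i(k)-w_i(k)+w_{i-1}(k)$. Adding these equalities over time and using $w_i(k)=x_i(k)-\beta_i(k)$, we obtain
$$z_i(k):=w_i(k)+\sum_{t=0}^{k-1}\big(w_i(t)-w_{i-1}(t)\big)=s_i-\beta_i(k).$$
The linear map $w\mapsto z$ on $\R^{nK}$ does not depend on $\sbb$. With the coordinates ordered by time, it is triangular with unit diagonal, hence invertible. Privacy of $w$ is therefore equivalent to privacy of $z$.

The $z_i(k)$ are independent Laplace variables with centers $s_i$ and scales $b_i(k)$. Let $\sbb,\sbb'$ be $\delta$--adjacent and differ at node $i$. At a point $\zeta\in\R^{nK}$, the logarithm of the ratio of the densities of $z$ under $\sbb$ and under $\sbb'$ is
$$\sum_{k=0}^{K-1}\frac{|\zeta_i(k)-s_i'|-|\zeta_i(k)-s_i|}{b_i(k)}\le\sum_{k=0}^{K-1}\frac\delta{b_i(k)}\le\epsilon^\ast.$$
Integrating the densities shows that every $\epsilon\ge\epsilon^\ast$ suffices. Conversely, choose $i$ attaining the maximum in $\epsilon^\ast$ and let $s_i'=s_i-\delta$. Both inequalities are then equalities on the set where $\zeta_i(k)\ge s_i$ for all $k<K$. This set has positive probability, so no smaller $\epsilon$ suffices.

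Finally, (i) and (ii) follow by summing $1/b_i(k)\le(k+d_M)/c_m$ and $1/b_i(k)\le\phi_m^{-k}/c_m$, respectively, over $0\le k<K$.\hfill$\square$

\section*{Appendix E. Proof of Theorem \ref{thm:tradeoff}}

For $c>0$, put
$$U(c)=\frac{\gamma_u\pi n^{3/2}}{\sqrt6}\,c+\frac{\gamma_a\pi^2n^2}3\,c^2+\frac{\gamma_p\delta K(K-1)}{2c}.$$
Since $c_M\ge c_m$ and $d_M\ge0$, we have $J\ge U(c_m)$, with equality exactly when all $c_i$ coincide and all $d_i$ vanish. Differentiation gives $6c^2U'(c)=g(c)$. On $[0,\infty)$, the polynomial $g$ increases strictly from a negative value to infinity. It therefore has a single positive root $\bar c$, and $U$ is strictly decreasing before $\bar c$ and strictly increasing after it.\hfill$\square$

\end{document}
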